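\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\Tr{{\rm Tr}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\def\bmt{\bm{\theta}}
\def\bmx{\bm{\xi}}
\def\bmo{\bm{\omega}}
\def\cO{\mathcal{O}}
\def\cN{\mathcal{N}}

\begin{document}

\title{An energy floor for stochastic Pauli-path optimization of disordered Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stochastic Pauli-path simulator (\texttt{SPPS}) of Zhang \emph{et al.} trains quantum circuits classically from unbiased samples, and is efficient while its importance weights stay moderate. We prove, without complexity assumptions, that for natural disordered Hamiltonians no ansatz with a limited number of ancillas keeps these weights moderate at low energy. We treat Clifford gates and Pauli rotations on a stabilizer input, sampled by the \texttt{SPPS} rule with smoothing at most the inverse number of rotations. The main tool is a compression theorem. If the weights of polynomially many observables on $m$ qubits have second moment at most $K$, then all energies built from these observables are reproduced, to constant accuracy relative to the operator norm, by a mixture of states with $m\,{\rm polylog}(mK)$-bit descriptions. The depth and the number of parameters are arbitrary. We apply this to the random-sign transverse-field Ising model with $n$ spins on any $d$-regular graph, at field $h>2$. If $nd/m\ge\ln^9n$, then with high probability every circuit that beats all product states by a constant energy density has $K\ge\exp[\tilde\Omega((nd/m)^{1/6})]$. For circuits with $D$ layers of commuting rotations, the variance of the estimator itself obeys the same statement with $m$ replaced by $mD$. Analogous bounds hold for the Sachdev--Ye--Kitaev model. By contrast, a two-layer circuit passes the Ising floor after one gradient step, and weight truncation evaluates it in polynomial time.
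\end{abstract}

\maketitle

\section{Introduction}

Classical simulators are now used to design quantum circuits as well as to check them. Pauli-based simulation (\texttt{PBS}) is a leading example~\cite{Rall,PP}. It expands a Heisenberg-evolved observable into Pauli paths. Clifford gates create no new paths, so extensive entanglement is no obstacle. \texttt{PBS} has reproduced utility-scale experiments~\cite{Begusic}, and has accuracy guarantees for random and near-Clifford circuits~\cite{Angrisani,Lerch}.

Optimization demands more than the evaluation of a fixed circuit. Zhang \emph{et al.}~\cite{SPPS} showed that truncating the path sum can corrupt a gradient while leaving the objective almost unchanged. They proposed the stochastic Pauli-path simulator (\texttt{SPPS}), which samples paths and reweights them to obtain unbiased gradients. Their convergence guarantee has a sample complexity proportional to $\kappa_T$, the maximum of $\kappa(\bmt)=\prod_j(1+|\sin2\theta_j|)$ along the trajectory. This factor is often pessimistic, since it charges for rotations that a sampled path never meets. It also belongs to the circuit, and different circuits can prepare the same state at very different costs. One may therefore hope to avoid a large cost through a better Clifford frame, a different architecture, or a penalty in the objective. The following question remains:
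\begin{center}
\textit{Can a suitable ansatz always keep Pauli-path sampling cheap at low energy?}
\end{center}
The answer determines (\textbf{\textit{i}}) whether the sampling cost reflects the problem or only the chosen circuit, and (\textbf{\textit{ii}}) whether unbiased path sampling can replace truncation as a general method of classical pre-training.

We show that the answer is no when the number of ancillas is limited, already for a two-local spin model on which truncation works well. The model is the transverse-field Ising Hamiltonian with $n$ spins and random coupling signs on a graph of degree $d\ge\ln^9n$, above the mean-field critical field. For ancilla-free circuits of any depth, improving on product states by a constant energy density forces the second moment of the \texttt{SPPS} weights above $\exp[\tilde\Omega(d^{1/6})]$. Theorem~\ref{thm_floor} gives the trade-off with ancillas. It also bounds the variance of the estimator itself when the number of rotation layers is limited. All these results assume a stabilizer input and smoothing $a\le1/L$ for $L$ rotations, which is the scale used in the convergence proof of Ref.~\cite{SPPS}.

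The difficulty is that cheap circuits need not be small. They can have arbitrarily many parameters and arbitrary Clifford gates. A single $n$-qubit Clifford gate already holds $\Theta(n^2)$ bits, more than the $nd/2$ random signs of the Hamiltonian, so counting gates or parameters gives nothing. We prove that a low sampling cost makes almost all of this information irrelevant to the energy.

This paper makes three contributions. (i) We prove a compression theorem for circuits of low sampling cost (Theorem~\ref{thm_compress}). (ii) We deduce unconditional energy floors for the Ising and Sachdev--Ye--Kitaev (SYK) models, which hold for every optimizer (Theorem~\ref{thm_floor} and Corollary~\ref{cor_syk}). (iii) We show that weight truncation passes the Ising floor in polynomial time (Theorem~\ref{thm_trunc}).

\section{Preliminary}
\label{sec_pre}

This section fixes the circuit model and the cost measures, and then reviews earlier work. Further notation is collected in App.~\ref{app_pre}.

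\textbf{Circuits and Pauli paths.}
A \emph{circuit} applies finitely many Clifford gates and Pauli rotations $R_G(\theta)=e^{-i\theta G/2}$ to a stabilizer state. After moving the Clifford gates into the input, it prepares
\begin{equation}
U|\phi\rangle=R_{G_1}(\theta_1)\cdots R_{G_L}(\theta_L)|\phi\rangle ,
\end{equation}
where $|\phi\rangle$ is a stabilizer state and the $G_j$ are signed Pauli strings of any weight. The first $n$ qubits form the system, whose reduced state is $\rho_U$. The rest are ancillas. The circuit has \emph{at most $D$ layers} if the $G_j$ split into $D$ consecutive blocks of mutually commuting strings. A layer may contain any number of rotations.

A Pauli string $P$ is propagated through the gates $j=1,\ldots,L$ in this order. If the current string $Q$ commutes with $G_j$, it is unchanged and $\omega_j=0$. Otherwise gate $j$ \emph{hits} the path, and
\begin{equation}
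Q\mapsto\cos\theta_j\,Q+\sin\theta_j\,iG_jQ .
\end{equation}
The cosine and sine branches are labeled $\omega_j=1$ and $\omega_j=-1$. Let $\Psi_{\bmo}$ be the product of the trigonometric factors on a path $\bmo$, and let $P_{\bmo}$ be its final signed string. Then
\begin{equation}
\Tr[P\rho_U]=\sum_{\bmo}\Psi_{\bmo}\chi_{\bmo},\qquad \chi_{\bmo}=\langle\phi|P_{\bmo}|\phi\rangle\in\{0,\pm1\}.
\end{equation}
We call a path \emph{successful} if $\chi_{\bmo}\ne0$.

\textbf{The cost of \texttt{SPPS}.}
At a hit, \texttt{SPPS} selects the branch with coefficient $\psi\in\{\cos\theta_j,\sin\theta_j\}$ with probability
\begin{equation}
\frac{|\psi|+a}{|\cos\theta_j|+|\sin\theta_j|+2a},
\end{equation}
and it outputs $\Psi_{\bmo}\chi_{\bmo}/\Pr(\bmo)$~\cite{SPPS}. \emph{We assume $0\le a\le1/L$ throughout.} For the set $\cO$ of Pauli terms of a Hamiltonian, define
\begin{equation}
\label{eq_costs}
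K_P=\sum_{\bmo}\frac{\Psi_{\bmo}^2}{\Pr(\bmo)},\qquad
V_P=\sum_{\bmo}\frac{\Psi_{\bmo}^2\chi_{\bmo}^2}{\Pr(\bmo)},\qquad
K=\max_{P\in\cO}K_P,\qquad V=\max_{P\in\cO}V_P .
\end{equation}
The sums run over paths from $P$ with positive probability.

The quantity $K_P$ is the second moment of the importance weight. It is the input-independent cost obtained from $|\chi_{\bmo}|\le1$, as in the analysis of Ref.~\cite{SPPS}. The quantity $V_P$ is the second moment of the estimator, so the variance lies in $[V_P-1,V_P]$. The gradient estimator for $P$ has mean squared norm at least $(V_P-e^4)/L$, and
\begin{equation}
V\le K\le e^2\kappa(\bmt).
\end{equation}
Both facts are shown in App.~\ref{app_pre}. The gap between $K$ and $\kappa$ can be large. An arbitrary Clifford circuit followed by a constant-depth circuit has $K=O(1)$ for local terms, although $\kappa$ may be $e^{\Theta(n)}$.

\textbf{Related works.}
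Randomized Pauli propagation was studied by Rall \emph{et al.}~\cite{Rall}. Rudolph \emph{et al.}~\cite{Rudolph} found numerically that some bias is needed to control its variance. These works concern given circuits, whereas we minimize the cost over all circuits that reach a given energy.

Low-energy states are known to lie outside several classes defined by circuit resources. These include shallow circuits~\cite{NLTS}, circuits with few non-Clifford gates~\cite{Coble}, and shallow circuits applied to stabilizer states~\cite{WeiLiu,Parham,NLTM}. For random Hamiltonians, concentration and a union bound give lower bounds on circuit size~\cite{Chen,ACKK}. Circuit lower bounds for quantum $p$-spin glasses appear in Ref.~\cite{AG}. Closest to our work, Al-Ghattas, Gamarnik and Kiani~\cite{AGK} control the energy of a class of states through the metric entropy of its expectation-value profiles. Our final union bound follows this line of work. The new ingredient is a counting bound for a class defined by simulation cost, with no limit on size or depth.

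Three of our tools adapt known ideas. The random rounding of angles is related to randomized compiling and angle interpolation~\cite{Campbell,PAI}. The use of one auxiliary qubit per rotation is a variant of standard gate gadgets~\cite{BG}. Counting subspaces through sparse bases is used in Ref.~\cite{GRW}.

\section{Circuits of low sampling cost have short descriptions}
\label{sec_compress}

Our first result replaces a whole class of cheap circuits by one finite list of states. The list does not depend on the coefficients of the Hamiltonian. The proof is given in App.~\ref{app_compress}.

\begin{theorem}
\label{thm_compress}
For every $\epsilon\in(0,1)$ there is a constant $C$ with the following property. Let $\cO$ be a set of $M$ strings in $\{I,X,Y,Z\}^{\otimes n}$, and let $t\ge\max\{2,\ln M\}$, $m\ge n$ and $D\ge1$. Consider one of these classes of circuits, with the stated value of $B$:
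\begin{enumerate}
\item[(i)] at most $m$ qubits, any depth, and $K\le e^t$, with $B=Cm\,t^6\ln^2(mt)$;
\item[(ii)] at most $m$ qubits, at most $D$ layers, and $V\le e^t$, with $B=CmD\,t^6\ln^2(mDt)$;
\item[(iii)] any number of qubits, at most $D$ layers, and $V\le e^t$, with $B=n\,(Ct^3)^{D+1}\ln(nt)$.
\end{enumerate}
Then there is a set $\cN$ of at most $e^B$ states on $n$ qubits such that, for every circuit in the class, some convex combination $\sigma$ of states in $\cN$ satisfies
\begin{equation}
\big|\Tr[H\rho_U]-\Tr[H\sigma]\big|\le\epsilon\|H\|\qquad\text{for all }H\in{\rm span}_{\mathbb R}\,\cO .
\end{equation}
\end{theorem}

For polynomial $K$ and $M$, part (i) gives $B=m\,{\rm polylog}(m)$. Neither the number of parameters nor the Clifford gates enter this bound. The proof has three steps.

\textbf{Step (i): Rounding the angles.}
We round every angle at random to a grid of spacing $\Theta(t^{-2})$. On average, this adds weak dephasing. The cost bound makes the energy close to a polynomial of degree $O(t)$ in the dephasing strength, so the energy changes very little. After rounding, only paths with $O(t^3)$ hits matter.

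\textbf{Step (ii): Bounding the number of active gates.}
These short paths could still visit a huge number of different gates. To exclude this, we drive several sampled paths with the same random bits. Their strings then evolve under one invertible linear map over $\mathbb F_2$, so independent strings stay independent. At most $2m$ such paths detect every gate that any short path visits, and the bound on $K$ limits the hits on each of them. Parts (ii) and (iii) use a simpler rank argument within each layer.

\textbf{Step (iii): Removing the Clifford gates.}
Successful paths, with their signs, are elements of one stabilizer group that has a qubit for each gate. The short paths generate a subgroup with a sparse generating set. Listing this set and the angles determines their total contribution.

\section{An energy floor for \texttt{SPPS}}
\label{sec_floor}

Let $E$ be the edge set of a simple $d$-regular graph on $n$ vertices, and let the $J_{ij}$ be independent uniform signs. We study
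\begin{equation}
\label{eq_ising}
H_J=-h\sum_{i=1}^nX_i-\frac1{\sqrt d}\sum_{\{i,j\}\in E}J_{ij}Z_iZ_j .
\end{equation}
The complete graph gives the transverse-field Sherrington--Kirkpatrick model. Periodic lattices with polylogarithmic interaction range are also covered. The costs $K$ and $V$ refer to the terms $X_i$ and $Z_iZ_j$ of $H_J$.

\begin{theorem}
\label{thm_floor}
Fix $h>2$ and $\epsilon\in(0,1)$. There is a constant $c>0$ such that the following holds. Take any sequence of $d$-regular graphs with $d\ge\ln^9n$, and any integers $m=m(n)\ge n$ and $D=D(n)\ge1$. With probability $1-o(1)$ over $J$, the lowest energy of a product state is $-hn$, and every circuit with
\begin{equation}
\label{eq_low}
\Tr[H_J\rho_U]\le-(h+\epsilon)n
\end{equation}
has the following properties.
\begin{enumerate}
\item[(i)] If it has at most $m$ qubits and $nd/m\ge\ln^9n$, then $\ln K\ge c\,\big(nd/(m\ln^2n)\big)^{1/6}$.
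\item[(ii)] If it has at most $m$ qubits and at most $D$ layers, and $nd/(mD)\ge\ln^9n$, then $\ln V\ge c\,\big(nd/(mD\ln^2n)\big)^{1/6}$.
\item[(iii)] If it has at most $D$ layers and $d\ge(\ln n)^{4D+5}$, then $\ln V\ge c\,(d/\ln n)^{1/(3D+3)}$, for any number of ancillas.
\end{enumerate}
\end{theorem}

The proof is given in App.~\ref{app_floor}. Each of the three lower bounds on the cost is superpolynomial in $n$. On the complete graph, part (i) gives $K\ge\exp[\tilde\Omega(n^{1/6})]$ with $O(n)$ qubits. The bound remains a stretched exponential with $n^{2-\alpha}$ qubits, for any fixed $\alpha\in(0,1)$.

The event in Theorem~\ref{thm_floor} covers all circuits at once. The generators, the Clifford gates and the angles may therefore be chosen with full knowledge of $J$ and unlimited computation. In particular, any optimization trajectory in one of these classes has superpolynomial cost at every iterate satisfying Eq.~\eqref{eq_low}. Replacing $\kappa_T$ by the sharper cost $K$ does not remove this obstacle. An optimizer can still jump to such a point in its last step without sampling there. The bounds apply as soon as it evaluates that point or continues from it.

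The same argument applies to strongly interacting fermions. Let $\gamma_1,\ldots,\gamma_{2n}$ be Majorana operators, represented by any fixed anticommuting Pauli strings on $n$ qubits. With independent standard Gaussian couplings, the SYK Hamiltonian is
\begin{equation}
H_{\rm SYK}=\binom{2n}{4}^{-1/2}\sum_{i<j<k<l}g_{ijkl}\,\gamma_i\gamma_j\gamma_k\gamma_l .
\end{equation}
With high probability, its ground energy is $-\Theta(\sqrt n)$ and a polynomial-time quantum algorithm attains a constant fraction of it~\cite{HO}.

\begin{corollary}
\label{cor_syk}
Fix $\epsilon\in(0,1)$ and integers $m=m(n)\ge n$ and $D=D(n)\ge1$. With probability $1-o(1)$, every circuit with $\Tr[H_{\rm SYK}\rho_U]\le-\epsilon\sqrt n$ satisfies statements (i)--(iii) of Theorem~\ref{thm_floor} with $d$ replaced by $n^2$. Here $c>0$ depends only on $\epsilon$, and the costs refer to the terms of $H_{\rm SYK}$.
\end{corollary}

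Thus circuits on $O(n)$ qubits with polynomial $K$ attain only a vanishing fraction of the SYK ground energy.

\section{Weight truncation passes the floor}
\label{sec_trunc}

We now show that Eq.~\eqref{eq_low} is easy to satisfy for small $\epsilon$. Consider the multi-angle form of the depth-one quantum approximate optimization ansatz~\cite{QAOA},
\begin{equation}
\label{eq_qaoa}
\prod_iR_{X_i}(\beta_i)\prod_{\{i,j\}\in E}R_{Z_iZ_j}(\theta_{ij})\,|+\rangle^{\otimes n}.
\end{equation}
It has two layers and no ancillas. Let $f$ be its energy for $H_J$. Let $\hat f$ be the estimate that keeps only paths whose Pauli weight never exceeds two. Both $\hat f$ and $\nabla\hat f$ are computable in polynomial time.

\begin{theorem}
\label{thm_trunc}
Fix $h>2$ and take any sequence of $d$-regular graphs with $d\ge1$. Start from $\beta_i=\pi/4$ and $\theta_{ij}=0$, and take one gradient-descent step on $\hat f$ with learning rate $1/(2h)$. This step equals the exact gradient step. At the new point, $\E_J(f-\hat f)^2\le n/d$ and $K\le e^{6+\sqrt d}$, and with probability $1-o(1)$,
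\begin{equation}
f\le-\Big(h+\frac1{9h}\Big)n .
\end{equation}
If the graph has no triangles, then $\hat f=f$ for all parameter values, so truncation reproduces every exact gradient-descent trajectory of this ansatz.
\end{theorem}

The proof, in App.~\ref{app_trunc}, is a version of the standard depth-one calculation~\cite{WHJR}. Zhang \emph{et al.} exhibited circuits on which truncation fails and sampling succeeds~\cite{SPPS}. Theorems~\ref{thm_floor} and~\ref{thm_trunc} give a separation in the opposite direction, which persists under any change of ansatz within the stated classes.

They also locate the optimal cost. For $d\ge\ln^9n$ and fixed $0<\epsilon\le1/(9h)$, the least value of $\ln K$ over ancilla-free circuits satisfying Eq.~\eqref{eq_low} lies, with high probability, between $c\,(d/\ln^2n)^{1/6}$ and $6+\sqrt d$.

\section{Conclusion}

A bound on the second moment of the \texttt{SPPS} weights limits the information that a circuit can use to lower an energy. For polynomial cost and polynomially many terms, this information is nearly linear in the number of qubits at every depth. For the two disordered models studied here, with a limited number of ancillas, it is not enough to reach low energy. In the Ising case, a simple truncation goes below the floor.

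Several cases remain open. Our depth-independent bound concerns $K$, and our bounds on the variance $V$ need a limit on the number of layers. We do not treat circuits that have both unrestricted depth and unrestricted ancillas. We also do not treat non-stabilizer inputs, the larger smoothing used in the experiments of Ref.~\cite{SPPS}, samplers that anticipate the input state, or methods that merge and resample paths~\cite{Rudolph}. Finally, the exponent of $d$ is determined only up to the range $[1/6,1/2]$, and the argument gives no superpolynomial bound at constant degree.

\appendix

\section{More preliminaries}
\label{app_pre}

\subsection{Normal form and notations}

We write $\|\cdot\|$ for the operator norm. The label of a Pauli string on $m$ qubits is its vector in $\mathbb F_2^{2m}$. The symplectic form $\langle q,g\rangle$ equals $1$ exactly when the strings with labels $q$ and $g$ anticommute. The label of $G_j$ is $g_j$.

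We may assume that $0\le\theta_j\le\pi/4$ for all $j$. Indeed, write each angle as $k\pi/2\pm\theta$ with $\theta\in[0,\pi/4]$. Absorb the sign into the generator, and move the Clifford gate $R_G(k\pi/2)$ into the input. This conjugates all later generators by one Clifford gate, and possibly exchanges the names of the two branches. The sampling rule is symmetric under that exchange. Hence $\rho_U$, $K_P$, $V_P$ and the division into layers are unchanged. In this normal form, $\Psi_{\bmo}\ge0$.

Let $A(\bmo)$ be the set of hits of a path, and let $S(\bmo)\subseteq A(\bmo)$ be its set of sine branches. Put
\begin{equation}
u_j=\cos\theta_j+\sin\theta_j,\qquad W_{\bmo}=\prod_{j\in A(\bmo)}u_j,\qquad \tau_{\bmo}=\sum_{j\in A(\bmo)}\theta_j,\qquad \Lambda_P=\sum_{\bmo}\Psi_{\bmo}.
\end{equation}
The function $\ln(\cos\theta+\sin\theta)$ is concave on $[0,\pi/4]$. It has slope $1$ at $0$, and takes the values $0$ and $\frac12\ln2$ at the endpoints. Therefore
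\begin{equation}
\label{eq_u}
\theta_j/3\le\ln u_j\le\theta_j,\qquad e^{\tau_{\bmo}/3}\le W_{\bmo}\le e^{\tau_{\bmo}} .
\end{equation}
The Cauchy--Schwarz inequality gives $\Lambda_P\le\sqrt{K_P}$.

\subsection{A bound for sums over paths}

Assign numbers $x_j(\pm1)\ge0$ to the two branches at gate $j$, and suppose that $x_j(1)+x_j(-1)\le z_j$ with $z_j>0$. Summing over the last gate first gives, by induction,
\begin{equation}
\label{eq_tree}
\sum_{\bmo}\prod_{j\in A(\bmo)}\frac{x_j(\omega_j)}{z_j}\le1 .
\end{equation}

For the summand $\Psi_{\bmo}^2/\Pr(\bmo)$ we can take $z_j=u_j^2(1+2a)$. Since $(1+2a)^L\le e^2$, this yields
\begin{equation}
\label{eq_upper}
\sum_{\bmo}\frac{\Psi_{\bmo}^2}{\Pr(\bmo)\,W_{\bmo}^2}\le e^2,\qquad\text{and so}\qquad K_P\le e^2\max_{\bmo}W_{\bmo}^2\le e^2\kappa(\bmt).
\end{equation}
In particular, paths with $\tau_{\bmo}\le1$ contribute at most $e^4$ to $V_P$.

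On a path with $\Psi_{\bmo}\neq0$, the gradient sample of Ref.~\cite{SPPS} is the value sample times a score vector. For $j\in A(\bmo)$, the $j$-th entry of this vector has magnitude $\tan\theta_j$ or $\cot\theta_j$, and both are at least $\theta_j$. Its squared norm is thus at least $\tau_{\bmo}^2/L$. Summing over paths with $\tau_{\bmo}>1$ proves the bound $(V_P-e^4)/L$ stated in Sec.~\ref{sec_pre}.

\section{Low sampling cost implies a short description (Proof of Theorem~\ref{thm_compress})}
\label{app_compress}

We take $\epsilon<1/10$ and prove the theorem with error $10\epsilon$, which suffices after rescaling. Implicit constants in this appendix depend only on $\epsilon$. Let $H=\sum_{P\in\cO}c_PP$ with $\|H\|=1$, so that $|c_P|\le1$. Write $f_H(\bmt)=\Tr[H\rho_U]$. All three classes satisfy $V\le e^t$, and none of the constructions below depends on $H$.

\subsection{An exponential moment of the path angle}

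\begin{lemma}
\label{lem_moment}
Suppose that $V\le e^t$. Delete every rotation with $\theta_j<\epsilon/L$, keeping the value of $a$. This changes $f_H$ by at most $\epsilon$, and does not increase any $K_P$ or $V_P$. For every $P\in\cO$, the remaining circuit satisfies
\begin{equation}
\label{eq_moment}
\sum_{\bmo}\Psi_{\bmo}|\chi_{\bmo}|\,e^{\tau_{\bmo}/9}\le e^{t+2/\epsilon}.
\end{equation}
\end{lemma}

\begin{proof}
Since $\|R_G(\theta)-I\|\le\theta/2$, deleting gate $j$ changes $f_H$ by at most $\theta_j$. The total change is at most $\epsilon$.

The new paths correspond to the old paths that take no sine branch at a deleted gate, and their endpoints agree. Each cosine hit at a deleted gate multiplied the old summand in Eq.~\eqref{eq_costs} by
\begin{equation}
\cos^2\theta_j\,\frac{u_j+2a}{\cos\theta_j+a}\ge u_j\cos\theta_j\ge1 .
\end{equation}
Both inequalities use $\cos\theta_j\ge\sin\theta_j$. Hence the costs do not increase.

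For the remaining circuit, H\"older's inequality gives
\begin{equation}
\sum_{\bmo}\Psi_{\bmo}|\chi_{\bmo}|W_{\bmo}^{1/3}\le V_P^{2/3}\Big(\sum_{\bmo}\frac{\Pr(\bmo)^2\,W_{\bmo}}{\Psi_{\bmo}}\Big)^{1/3}.
\end{equation}
In the last sum, the two branch factors at gate $j$ add up to
\begin{equation}
\frac{u_j\,(u_j+4a+a^2/\cos\theta_j+a^2/\sin\theta_j)}{(u_j+2a)^2}\le1+\frac{2a^2}{\sin\theta_j}\le1+\frac4{\epsilon L}.
\end{equation}
Here we used $a\le1/L$ and $\sin\theta_j\ge\epsilon/(2L)$. By Eq.~\eqref{eq_tree}, that sum is at most $e^{4/\epsilon}$. Equation~\eqref{eq_u} now gives the claim.
\end{proof}

From here on, $\bmt$ denotes the angles of the remaining circuit.

\subsection{Random rounding}

Let $\delta>0$ be such that $\pi/(4\delta)$ is an integer. Round each $\theta_j$ independently to an endpoint $\xi_j$ of a grid interval $[\xi^-,\xi^-+\delta]\subseteq[0,\pi/4]$ that contains it. The ray through $e^{i\theta_j}$ meets the chord between the two corresponding points of the unit circle. We can therefore choose the probabilities so that
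\begin{equation}
\E e^{i\xi_j}=e^{-\mu_j}e^{i\theta_j},\qquad \mu_j=\ln\frac{\cos(\theta_j-\xi^--\delta/2)}{\cos(\delta/2)}\ge0 .
\end{equation}
As a function of $\theta_j$, the number $\mu_j$ vanishes at $\xi^-$ and has derivative at most $\tan(\delta/2)\le\delta$. Thus $\mu_j\le\delta\theta_j$. Setting $\mu_{\bmo}=\sum_{j\in A(\bmo)}\mu_j$, independence gives
\begin{equation}
\label{eq_mean}
\E\Psi_{\bmo}(\bmx)=e^{-\mu_{\bmo}}\Psi_{\bmo}(\bmt),\qquad 0\le\mu_{\bmo}\le\delta\,\tau_{\bmo}(\bmt).
\end{equation}

\begin{lemma}
\label{lem_round}
There is a spacing $\delta=\Theta(t^{-2})$, depending only on $t$ and $\epsilon$, such that Eq.~\eqref{eq_moment} implies $|\E f_H(\bmx)-f_H(\bmt)|\le3\epsilon$.
\end{lemma}

\begin{proof}
Consider the entire function
\begin{equation}
F(z)=\sum_{P\in\cO}c_P\sum_{\bmo}\Psi_{\bmo}(\bmt)\chi_{\bmo}e^{-z\mu_{\bmo}} .
\end{equation}
It satisfies $F(0)=f_H(\bmt)$ and $F(1)=\E f_H(\bmx)$. For real $z\ge0$, it is the energy of a noisy circuit in which rotation $j$ is followed by the error $G_j$ with probability $(1-e^{-z\mu_j})/2$. Hence $|F(z)|\le1$ for $z\ge0$. On the disk $|z|\le R:=1/(9\delta)$, Eqs.~\eqref{eq_moment} and~\eqref{eq_mean} together with $M\le e^t$ give $|F(z)|\le e^{2t+2/\epsilon}$.

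Let $k=\lceil\log_2(e^{2t+2/\epsilon}/\epsilon)\rceil=\Theta(t)$, and let $p$ be the Taylor polynomial of $F$ at zero of degree $k$. Cauchy's estimates give $|F-p|\le\epsilon$ for $|z|\le R/2$. In particular, $|p|\le2$ on $[0,R/2]$.

Markov's polynomial inequality~\cite{BE} states that a real polynomial of degree at most $k$ satisfies $\max|p'|\le(2k^2/b)\max|p|$ on any interval of length $b$. It gives
\begin{equation}
\max_{[0,R/2]}|p'|\le8k^2/R=72k^2\delta .
\end{equation}
Choose the largest admissible $\delta\le\epsilon/(72k^2)$. Then $R/2\ge1$, and $|F(1)-F(0)|\le2\epsilon+|p(1)-p(0)|\le3\epsilon$.
\end{proof}

Given a cutoff $s$, call a path of the rounded circuit \emph{short} if $|S(\bmo)|\le s$ and $\tau_{\bmo}(\bmx)\le s$. Define
\begin{equation}
{\rm tail}_P=\sum_{\bmo\ \text{not short}}\Psi_{\bmo}(\bmx)|\chi_{\bmo}| .
\end{equation}

\begin{lemma}
\label{lem_tail}
There is an integer $s$ with $t\le s=O(t)$, depending only on $t$ and $\epsilon$, such that Eq.~\eqref{eq_moment} implies $\E{\rm tail}_P\le\epsilon^2/M^2$.
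\end{lemma}

\begin{proof}
Let $T=\lceil9(3t+2/\epsilon+\ln(2/\epsilon^2))\rceil$ and $s=11T$. By Eqs.~\eqref{eq_moment} and~\eqref{eq_mean}, paths with $\tau_{\bmo}(\bmt)>T$ contribute at most $e^{t+2/\epsilon-T/9}$ to the expectation.

For the other paths, use $\xi\le1$ and $e^\xi\le1+2\sin\xi$ on $[0,\pi/4]$. Since $\E\sin\xi_j\le\theta_j$,
\begin{equation}
\E[\cos\xi_j\,e^{\xi_j}]+\E[\sin\xi_j\,e^{\xi_j+1}]\le1+2\theta_j+e^2\theta_j\le e^{10\theta_j}.
\end{equation}
Equation~\eqref{eq_tree} then gives
\begin{equation}
\sum_{\bmo}e^{-10\tau_{\bmo}(\bmt)}\,\E\big[\Psi_{\bmo}(\bmx)\,e^{\tau_{\bmo}(\bmx)+|S(\bmo)|}\big]\le1 .
\end{equation}
A path that is not short has $\tau_{\bmo}(\bmx)+|S(\bmo)|>s$. Paths with $\tau_{\bmo}(\bmt)\le T$ therefore contribute at most $e^{10T-s}=e^{-T}$. Each of the two contributions is at most $\epsilon^2e^{-2t}/2$.
\end{proof}

Finally, delete the gates with $\xi_j=0$. This preserves the weights, endpoints and shortness of all paths of nonzero weight. We call the result a \emph{grid circuit}, meaning that all its angles lie in $\{\delta,2\delta,\ldots,\pi/4\}$. Since $\cos\xi\ge e^{-\xi}$ on $[0,\pi/4]$, a short path of a grid circuit satisfies
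\begin{equation}
\label{eq_short}
|A(\bmo)|\le r:=\lceil s/\delta\rceil=O(t^3),\qquad \Psi_{\bmo}\ge w:=(e^{-1}\sin\delta)^s .
\end{equation}

\subsection{The number of active gates}

In this subsection and the next, $L$, $u_j$, $\Psi$, $W$ and $\Lambda_P$ refer to a fixed grid circuit. A gate is \emph{active} if it hits a short successful path that starts in $\cO$.

\begin{lemma}
\label{lem_active}
(a) If a grid circuit has at most $m$ qubits and $\Lambda_P\le\Lambda$ for all $P\in\cO$, then it has at most $(6m/\delta)\ln(\Lambda/w)$ active gates.

(b) If a grid circuit has at most $D$ layers, then it has at most $2n(1+r)^D$ active gates. If it also has at most $m$ qubits, then it has at most $2mDr$ active gates.
\end{lemma}

\begin{proof}
(a) For $0\le j\le L$, let $N_j$ be the set of labels held after step $j$ by short successful paths from $\cO$. Let $\Lambda(j,q)$ be the total weight of all paths that start from the label $q$ and pass through the gates $j+1,\ldots,L$.

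If $q\in N_j$, then some $P\in\cO$ has a path prefix of weight at least $w$ that ends at $q$. Extending this prefix in all possible ways gives distinct paths from $P$. Hence
\begin{equation}
\label{eq_future}
\Lambda(j,q)\le\Lambda/w\qquad\text{for }q\in N_j .
\end{equation}

Draw independent bits $b_j$ with $\Pr(b_j=1)=\sin\xi_j/u_j$, and define the linear maps
\begin{equation}
T_j(q)=q+b_j\langle q,g_j\rangle g_j .
\end{equation}
Each $T_j$ is an involution, because $\langle g_j,g_j\rangle=0$.

We maintain a linearly independent list of labels, called \emph{probes}. Initially the list is a basis of ${\rm span}\,N_0$ chosen from $N_0$. At step $j$, first apply $T_j$ to every probe. This preserves independence. Then, by a fixed rule, append elements of $N_j$ that lie outside the current span, until the span contains $N_j$. Probes are never removed, so at most $2m$ are ever created.

An active gate $j$ anticommutes with an element of $N_{j-1}$. That element lies in the span of the probes, so gate $j$ hits at least one probe. For every outcome of the bits, the number of active gates is therefore at most the total number of hits on probes.

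Now condition on the $i$-th probe being created at step $j$ with label $q$. This event depends only on $b_1,\ldots,b_j$. The probe subsequently follows each path $\bmo$ from $(j,q)$ with probability $\Psi_{\bmo}/W_{\bmo}$, so $\E W_{\bmo}=\Lambda(j,q)$. Equation~\eqref{eq_u}, Jensen's inequality and Eq.~\eqref{eq_future} give
\begin{equation}
\frac\delta3\,\E|A(\bmo)|\le\E\ln W_{\bmo}\le\ln\Lambda(j,q)\le\ln(\Lambda/w).
\end{equation}
Summing over $i\le2m$ proves (a).

(b) Within a layer, multiplying a string by one generator does not change its commutation with the others. The hits in that layer are thus the gates $j$ with $\langle q,g_j\rangle=1$, where $q$ is the label on entry.

Suppose that the entry labels of short successful paths span a space of dimension $k$, and choose a basis from among them. Each active gate of the layer hits a basis element. Each basis element has at most $r$ hits, so the layer has at most $kr$ active gates. The bound $k\le2m$ gives the second claim.

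Let $\ell_i$ be the number of active gates in the first $i$ layers, with $\ell_0=0$. The entry labels for layer $i+1$ lie in the span of the labels of $\cO$ and of these $\ell_i$ generators. Hence $k\le2n+\ell_i$, and so $2n+\ell_{i+1}\le(1+r)(2n+\ell_i)$. This gives the first claim.
\end{proof}

\subsection{Counting the contributions of short paths}

The \emph{short profile} of a grid circuit is the vector whose entry at $P\in\cO$ is $\sum_{\bmo\ \text{short}}\Psi_{\bmo}\chi_{\bmo}$.

\begin{lemma}
\label{lem_count}
Grid circuits with at most $\ell$ active gates, on any number of qubits, have at most
\begin{equation}
\label{eq_count}
(\ell+1)\,\delta^{-\ell}\,\big[3M(2\ell+1)^r\big]^{n+\ell}
\end{equation}
distinct short profiles.
\end{lemma}

\begin{proof}
Introduce one auxiliary qubit for each gate, and define
\begin{equation}
C_j=\frac{I+G_j}2\otimes I+\frac{I-G_j}2\otimes X_j,\qquad |\Phi\rangle=C_1\cdots C_L\,|\phi\rangle|0\rangle^{\otimes L}.
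\end{equation}
Here $X_j$ acts on the $j$-th auxiliary qubit. The operator $C_j$ is a self-inverse unitary. Conjugation by it acts as follows:
\begin{equation}
\begin{array}{c|ccc}
 &Q\otimes I&Q\otimes X&Q\otimes(-Y)\\ \hline
QG_j=G_jQ&Q\otimes I&Q\otimes X&-QG_j\otimes Y\\
QG_j=-G_jQ&Q\otimes X&Q\otimes I&iG_jQ\otimes Z
\end{array}
\end{equation}

For $P\in\cO$ and any pattern $\bmo\in\{0,\pm1\}^L$, let $\Sigma(P,\bmo)$ be the string that acts as $P$ on the system. On auxiliary qubit $j$, it acts as $I$, $X$ or $-Y$ when $\omega_j$ is $0$, $1$ or $-1$, respectively. Conjugate this string by $C_1,\ldots,C_L$ in turn. If $\bmo$ is a path from $P$, the result is $P_{\bmo}$ times factors $I$ or $Z$ on the auxiliary qubits. Otherwise, the first inconsistent step leaves an $X$ or a $Y$ on its auxiliary qubit. Therefore
\begin{equation}
\label{eq_dilation}
\langle\Phi|\Sigma(P,\bmo)|\Phi\rangle=\begin{cases}\chi_{\bmo}&\text{if $\bmo$ is a path from $P$},\\0&\text{otherwise.}\end{cases}
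\end{equation}

Let $\mathcal S$ be the group generated by the strings $\chi_{\bmo}\Sigma(P,\bmo)$ of all short successful paths from $\cO$. By Eq.~\eqref{eq_dilation}, it stabilizes $|\Phi\rangle$. It is supported on the $n$ system qubits and the auxiliary qubits of the active gates. Its order is thus at most $2^{n+\ell}$, and at most $n+\ell$ of the given strings already generate it.

Record these generators and the angles of the active gates. This record determines the short profile. Indeed, it determines $\mathcal S$, and it determines the weight and shortness of every pattern supported on the active gates. By Eq.~\eqref{eq_dilation}, an element $\pm\Sigma(P,\bmo)$ of $\mathcal S$ with $P\in\cO$ and $\bmo$ short comes from a successful path, and its sign is $\chi_{\bmo}$. Conversely, every short successful path gives such an element.

It remains to count the records. Number the active gates consecutively. There are at most $\ell+1$ choices for their number, and at most $\delta^{-\ell}$ choices for their angles. A generator is specified by a sign, an element of $\cO$, and at most $r$ pairs consisting of an active gate and a branch. Allowing an empty entry, each of the $n+\ell$ generators has at most $3M(2\ell+1)^r$ possibilities.
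\end{proof}

\subsection{Completion of the proof}

Call a grid circuit \emph{good} if it obeys the qubit and layer limits of the class and has ${\rm tail}_P\le\epsilon/M$ for all $P\in\cO$. In case (i), also require $\Lambda_P\le Me^t/\epsilon$ for all $P\in\cO$. For each short profile attained by a good circuit, choose one such circuit, and put its reduced state in $\cN$.

By Lemma~\ref{lem_active} and Eq.~\eqref{eq_short}, a good circuit has at most $\ell$ active gates, where
\begin{equation}
\text{(i)}\ \ \ell=O(mt^3\ln t),\qquad \text{(ii)}\ \ \ell=2mDr,\qquad \text{(iii)}\ \ \ell=2n(1+r)^D .
\end{equation}
Since $\ln M\le r$ and $\ln(1/\delta)\le r$, Lemma~\ref{lem_count} gives $\ln|\cN|=O\big((n+\ell)\,r\ln(2\ell+2)\big)$. Substituting $r=O(t^3)$ gives $\ln|\cN|\le B$ in each case. In case (iii), the factor $D$ that comes from $\ln\ell$ is absorbed into $C^{D+1}$.

Now take any circuit in the class, apply Lemma~\ref{lem_moment}, and round it. By Lemma~\ref{lem_tail}, Markov's inequality and a union bound, the tail condition fails with probability at most $\epsilon$. In case (i), Eq.~\eqref{eq_mean} gives $\E\Lambda_P(\bmx)\le\Lambda_P(\bmt)\le\sqrt K\le e^t$. The condition on $\Lambda_P$ therefore also fails with probability at most $\epsilon$. Since $|f_H|\le1$, conditioning on a good outcome changes $\E f_H(\bmx)$ by at most $4\epsilon$.

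Replace each good outcome by the state in $\cN$ with the same short profile. This changes the expectation of each $P\in\cO$ by at most $2\epsilon/M$, and hence the energy by at most $2\epsilon$. Let $\sigma$ be the resulting mixture, which does not depend on $H$. Adding the errors of Lemmas~\ref{lem_moment} and~\ref{lem_round} gives
\begin{equation}
\big|\Tr[H\rho_U]-\Tr[H\sigma]\big|\le\epsilon+3\epsilon+4\epsilon+2\epsilon=10\epsilon .
\end{equation}
This proves Theorem~\ref{thm_compress}. \qed

\section{Short descriptions imply an energy floor (Proofs of Theorem~\ref{thm_floor} and Corollary~\ref{cor_syk})}
\label{app_floor}

Regard $J$ as a symmetric $n\times n$ matrix that vanishes outside the edges. We use Corollary~3.12 of Ref.~\cite{BvH}. For a symmetric random sign matrix with $d$ nonzero entries per row, it states that
\begin{equation}
\Pr\big(\|J\|\ge2(1+\alpha)\sqrt d+x\big)\le n\,e^{-x^2/c_\alpha}
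\end{equation}
for all $x\ge0$ and $0<\alpha\le1/2$, where $c_\alpha$ depends only on $\alpha$. Since $h>2$ and $d\ge\ln^9n$, it follows that
\begin{equation}
\label{eq_norm}
\|J\|\le h\sqrt d
\end{equation}
with probability $1-o(1)$. On this event, $\|H_J\|\le3hn/2$.

A state can have large collective correlations, and its energy then concentrates too weakly for a union bound. The next lemma shows that the transverse field offsets any gain from such correlations.

\begin{lemma}
\label{lem_clip}
For each state $\sigma$ on $n$ qubits there are real numbers $(y_{ij})_{\{i,j\}\in E}$, independent of $J$, with $\sum_Ey_{ij}^2\le n$, such that Eq.~\eqref{eq_norm} implies
\begin{equation}
\Tr[H_J\sigma]\ge-hn-\frac1{\sqrt d}\sum_{\{i,j\}\in E}J_{ij}y_{ij}.
\end{equation}
\end{lemma}

\begin{proof}
The matrix $\Gamma_{ij}=\Tr[Z_iZ_j\sigma]$ is real and positive semidefinite, with trace $n$. Let $b_i=|+\rangle\langle-|$ act on spin $i$. Then
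\begin{equation}
Z_i=b_i+b_i^\dagger,\qquad X_i=I-2b_i^\dagger b_i,\qquad [b_i,b_j^\dagger]=\delta_{ij}X_i .
\end{equation}
Put $\nu=\sum_i\Tr[b_i^\dagger b_i\sigma]$. For a real unit vector $v$, set $b_v=\sum_iv_ib_i$. Since $-(b_v-b_v^\dagger)^2\ge0$,
\begin{equation}
(b_v+b_v^\dagger)^2\le2b_v^\dagger b_v+2b_vb_v^\dagger\le4b_v^\dagger b_v+2I .
\end{equation}
Apply this to an orthonormal eigenbasis of $\Gamma$, and use $\sum_vb_v^\dagger b_v=\sum_ib_i^\dagger b_i$. The positive part $\Gamma_+$ of $\Gamma-2I$ then satisfies $\Tr\,\Gamma_+\le4\nu$.

Let $y=\Gamma-\Gamma_+$. Its eigenvalues lie in $[0,2]$ and its trace is at most $n$. Hence $\sum_Ey_{ij}^2\le\frac12\Tr[y^2]\le n$. Finally,
\begin{equation}
\Tr[H_J\sigma]=-hn+2h\nu-\frac{\Tr[J\Gamma_+]}{2\sqrt d}-\frac1{\sqrt d}\sum_{\{i,j\}\in E}J_{ij}y_{ij},
\end{equation}
and Eq.~\eqref{eq_norm} gives $\Tr[J\Gamma_+]/(2\sqrt d)\le2h\nu$.
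\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_floor}]
Consider a product state with Bloch components $x_i$ and $z_i$. Under Eq.~\eqref{eq_norm}, its energy is at least $-h\sum_i(x_i+z_i^2/2)$. This is at least $-hn$, because $z_i^2\le1-x_i^2$. The state $|+\rangle^{\otimes n}$ attains equality.

For each of (i)--(iii), let $t$ be the claimed lower bound on the logarithm of the cost. The hypotheses give $t\ge c\,(\ln n)^{7/6}$. As $M\le n^2$, we have $t\ge\max\{2,\ln M\}$ for large $n$. Apply the corresponding part of Theorem~\ref{thm_compress} with accuracy $\epsilon/(3h)$. The resulting set $\cN$ does not depend on $J$.

Take $c\le1$ with $Cc^3\le1$. Then $t\le n$, while $m\le n^2$ in case (i) and $mD\le n^2$ in case (ii). It follows that $B\le9Cc^6nd$ in these two cases, and that $B\le2Cc^3nd$ in case (iii). For small enough $c=c(h,\epsilon)$, we thus have $B\le\epsilon^2nd/16$.

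For a fixed state in $\cN$, Hoeffding's inequality gives
\begin{equation}
\Pr\Big(\frac1{\sqrt d}\sum_{\{i,j\}\in E}J_{ij}y_{ij}\ge\frac{\epsilon n}2\Big)\le e^{-\epsilon^2nd/8}.
\end{equation}
Take a union bound over $\cN$, and use Lemma~\ref{lem_clip}. With probability $1-o(1)$, Eq.~\eqref{eq_norm} holds and every state in $\cN$ has energy above $-(h+\epsilon/2)n$. The same is then true of every mixture of these states.

The approximation error in Theorem~\ref{thm_compress} is at most $\epsilon\|H_J\|/(3h)\le\epsilon n/2$. Every circuit in the class therefore has energy above $-(h+\epsilon)n$. Hence a circuit that obeys the qubit and layer limits and satisfies Eq.~\eqref{eq_low} has cost greater than $e^t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_syk}]
We use two published facts. First, $\|H_{\rm SYK}\|\le C_0\sqrt n$ with probability $1-o(1)$, for a constant $C_0\ge1$. This follows from Theorem~1.1 of Ref.~\cite{HO}, applied to $\pm H_{\rm SYK}$. Second, Theorem~II.1 of Ref.~\cite{ACKK} gives
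\begin{equation}
\binom{2n}4^{-1}\sum_{i<j<k<l}\Tr[\gamma_i\gamma_j\gamma_k\gamma_l\,\sigma]^2\le C_1n^{-2}
\end{equation}
for all pure states $\sigma$, and hence for all states by convexity.

The energy of a fixed state is therefore a centered Gaussian variable of variance at most $C_1n^{-2}$. It is at most $-\epsilon\sqrt n/2$ with probability at most $e^{-\epsilon^2n^3/(8C_1)}$.

Apply Theorem~\ref{thm_compress} with accuracy $\epsilon/(2C_0)$, choosing $t$ as in the previous proof with $d=n^2$. Here $\ln M=O(\ln n)$, and each logarithm in $B$ is also $O(\ln n)$. For small enough $c$, we get $B\le\epsilon^2n^3/(16C_1)$. The same union bound completes the proof.
\end{proof}

\section{Weight truncation passes the floor (Proof of Theorem~\ref{thm_trunc})}
\label{app_trunc}

We list the successful paths of the circuit in Eq.~\eqref{eq_qaoa}. These are the paths that end in a product of $I$ and $X$ factors. The $X$ rotations fix $X_i$ and send $Z_i$ to $\cos\beta_iZ_i+\sin\beta_iY_i$. Four kinds of strings then enter the $ZZ$ layer.
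\begin{itemize}
\item The string $X_i$ succeeds only by taking the cosine branch on all $d$ edges at $i$.
\item The string $Z_iZ_j$ is never hit, and is not successful.
\item The string $Y_iZ_j$ succeeds only by taking the sine branch on $\{i,j\}$ and the cosine branch on the other edges at $i$. It ends at $+X_i$.
\item The string $Y_iY_j$ succeeds exactly when its sine branches are the edges $\{i,k\}$ and $\{j,k\}$ for $k\in T$, where $T$ is a set of common neighbors of odd size.
\end{itemize}
Successful paths of the last kind reach Pauli weight three. The other successful paths never exceed weight two. Consequently,
\begin{equation}
\hat f=-h\sum_i\prod_{k\sim i}\cos\theta_{ik}-\frac1{\sqrt d}\sum_i\sum_{j\sim i}J_{ij}\sin\beta_i\cos\beta_j\sin\theta_{ij}\prod_{k\sim i,\,k\ne j}\cos\theta_{ik}.
\end{equation}
On a triangle-free graph, the last kind of path does not occur, so $\hat f=f$.

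Each discarded successful path has at least two factors $\sin\theta_{ik}$. Hence $\nabla\hat f=\nabla f$ at the initial point. There, $\partial_{\beta_i}\hat f=0$ and $\partial_{\theta_{ij}}\hat f=-J_{ij}/\sqrt d$. The step leads to
\begin{equation}
\beta_i=\pi/4,\qquad \theta_{ij}=J_{ij}\vartheta,\qquad \vartheta=\frac1{2h\sqrt d}.
\end{equation}
Using $\cos^d\vartheta\ge1-d\vartheta^2/2$, $\tan\vartheta\ge\vartheta$ and $h>2$, we obtain
\begin{equation}
\label{eq_hatf}
-\frac{\hat f}n=\cos^d\vartheta\,\Big(h+\frac{\sqrt d}2\tan\vartheta\Big)\ge\Big(1-\frac1{8h^2}\Big)\Big(h+\frac1{4h}\Big)\ge h+\frac{15}{128h}.
\end{equation}

At this point, $f-\hat f$ is a sum over pairs $(\{i,j\},T)$ of the monomials $J_{ij}\prod_{k\in T}J_{ik}J_{jk}$. Their coefficients do not depend on $J$, and have magnitude at most $\vartheta^{2|T|}/(2\sqrt d)$. A monomial with $|T|\ge3$ determines its pair, and one with $|T|=1$ arises from three pairs. Distinct monomials are orthonormal, so
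\begin{equation}
\E_J(f-\hat f)^2\le\frac3{4d}\cdot\frac{nd}2\,\big[(1+\vartheta^4)^d-1\big]\le\frac nd .
\end{equation}
Since $15/128>1/9$, Chebyshev's inequality and Eq.~\eqref{eq_hatf} give $f\le-(h+1/(9h))n$ with probability $1-o(1)$.

Finally, every path from a term of $H_J$ has total angle $\tau_{\bmo}\le\pi/2+2d\vartheta\le\pi/2+\sqrt d/2$. Equations~\eqref{eq_u} and~\eqref{eq_upper} then give $K\le e^{2+\pi+\sqrt d}\le e^{6+\sqrt d}$. \qed

\end{document}
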